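# Prescribed densities and exponentially many solutions of semilinear elliptic equations in Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem $-\Delta u=\lambda f(u)$ in a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\ge2$. We assume that $f$ is smooth, that $f(0)=0>f'(0)$, and that $f$ has a positive and a negative nondegenerate ground state. This covers $u^3-u$ for $n=2,3$, and many polynomials that are not odd. We prove that every measurable $\rho\not\equiv0$ with $0\le\rho\le\rho_0$, where $\rho_0>0$ depends only on $n$ and $f$, is the weak limit of $u_\lambda^2$ for a family of solutions as $\lambda\to\infty$. Each such density is realized by at least $\exp(c\lambda^{n/2}\int\rho)$ well-separated solutions. Consequently, every probability measure on $\overline\Omega$ is a limit of normalized densities of solutions. The number of uniformly bounded solutions distinguishable at a fixed small tolerance has logarithm of exact order $|\Omega|\lambda^{n/2}$. In $\mathbb R^n$, the number of noncongruent nondegenerate bound states grows at least exponentially with the energy. The proof arranges self-stressed clusters of peaks along a tree, with joints that weaken from each scale to the next.

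## 1. Introduction

Semilinear elliptic equations describe the equilibria of many physical systems, and a single equation often has many of them. In this paper we consider

$$
-\Delta u=\lambda f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}
$$

for large $\lambda$. Hu, Li, Xu and Ying [1] ask how many solutions such a problem has when $f$ is a polynomial, and whether all of them can be computed. They propose a multilevel search based on randomized neural networks and deflation. What such a search can achieve depends on the size and variety of the solution set.

When $f'(0)<0$, the classical results describe solutions whose location is selected by the geometry. The least-energy solution concentrates at a point farthest from the boundary [2]. Nodal solutions with several peaks were constructed in [3]. For the Neumann problem, solutions with any number of peaks up to order $\lambda^{n/2}$ were obtained in [4, 5]. Many different arrangements of peaks are possible when periodic coefficients hold the peaks in place [6], but (1) has no such coefficients.

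In the whole space, Musso, Pacard and Wei [7] built bound states from chains of peaks. Ao, Musso, Pacard and Wei [8], following ideas of Kapouleas, extended this to balanced planar networks. Ao, Musso and Wei [9] proved nondegeneracy for solutions from [7] and suggested using them in bounded domains. Recently Teng and Wang [10] obtained at least $c\mathcal E$ distinct bound states with energy in $[\mathcal E,2\mathcal E]$ in $\mathbb R^3$, for odd $f$ and without nondegeneracy assumptions.

We show that, once many peaks are allowed, the geometry of $\Omega$ no longer selects their distribution. For $n\ge2$, under Assumptions A and B below, our main contributions are as follows.

1. In every bounded Lipschitz domain, every sufficiently small density is the weak limit of $u_\lambda^2$, along exponentially many solutions.
2. Every probability measure on $\overline\Omega$ is a limit of normalized densities of solutions.
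3. The logarithm of the number of distinguishable, uniformly bounded solutions is comparable to $|\Omega|\lambda^{n/2}$, with constants independent of $\Omega$.
4. In $\mathbb R^n$ there are at least $e^{c\mathcal E}$ noncongruent nondegenerate bound states of energy at most $\mathcal E$, for large $\mathcal E$.

Several tools are borrowed. The reduction uniform in the number of peaks, and the idea of adding one peak at a time, follow [4, 5]. Chains of peaks and the logarithmic condition that fixes the size of a network come from [7, 8]. The splitting of the Hessian into stiffness and stress terms is standard for tensegrities [11], and repulsion by a Dirichlet boundary goes back to [2]. The new ingredient is a hierarchy of nondegenerate joints. It binds a positive density of peaks into one free-standing body of essentially any shape.

Section 2 states the assumptions and results. Section 3 contains the reduction and the building blocks. Section 4 gives the multilevel construction and proves the main theorems. Section 5 discusses examples, and Section 6 concludes.

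## 2. Model description

### 2.1. Variational formulation

Throughout, $n\ge2$ and $\Omega$ is a bounded connected open set with Lipschitz boundary. We make two assumptions.

**A.** $f\in C^\infty(\mathbb R)$, $f(0)=0$ and $f'(0)=-1$.

**B.** The equation $-\Delta w=f(w)$ in $\mathbb R^n$ has radial solutions $w_+>0>w_-$ in $H^1\cap L^\infty$. The kernel of $\Delta+f'(w_\pm)$ in $H^1$ is spanned by $\partial_1w_\pm,\dots,\partial_nw_\pm$.

Any negative value of $f'(0)$ can be normalized to $-1$ by changing $\lambda$. Write $f(s)=-s+h(s)$ and $H(s)=\int_0^sh$. After dilation by $\sqrt\lambda$, problem (1) becomes

$$
(1-\Delta)u=h(u),\qquad u\in H^1_0(D)\cap L^\infty, \tag{2}
$$

with $D=\sqrt\lambda\,\Omega$. We also allow $D=\mathbb R^n$, and then call solutions *bound states*. Functions on $D$ are extended by zero. The energy is
$$J(u)=\tfrac12\|u\|_{H^1}^2-\int H(u).$$
A bound state is *nondegenerate* if the kernel of its linearization is generated by rigid motions.

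Let $G(|x|)$ be the fundamental solution of $1-\Delta$. The radial ODE gives $w_\pm=A_\pm G+O(e^{-1.9|x|})$ at infinity, with $\pm A_\pm>0$. Replacing $u$ by $-u$ if necessary, we assume
$$\mu:=|A_-|/A_+\le1.$$
Since $G*h(w_a)=w_a$, we have for $a,b\in\{+,-\}$ and $|y|\ge1$

$$
\int h(w_a(x))\,w_b(x-y)\,dx=A_aA_bG(|y|)+O(e^{-1.5|y|}). \tag{3}
$$

### 2.2. Main results

**Theorem 1.** *Assume A and B. There are $\rho_0,c,K_0>0$, depending only on $n$ and $f$, with the following property. Let $\rho:\Omega\to[0,\rho_0]$ be measurable with $\int\rho>0$. For every sufficiently large $\lambda$ there is a set $\mathcal S_\lambda$ of sign-changing classical solutions of (1), bounded by $K_0$, such that*

$$
\#\mathcal S_\lambda\ge\exp\Big(c\lambda^{n/2}\int_\Omega\rho\Big),\qquad \int_\Omega|u-v|^2\ge c\int_\Omega\rho\quad\text{for distinct }u,v\in\mathcal S_\lambda .
$$

*For every choice of $u_\lambda\in\mathcal S_\lambda$, we have $u_\lambda^2\to\rho$ weak-$*$ in $L^\infty(\Omega)$ as $\lambda\to\infty$.*

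Let $\mathcal N(\lambda;K,\delta)$ be the largest number of solutions of (1) with $|u|\le K$ whose mutual root mean square distances $|\Omega|^{-1/2}\|u-v\|_{L^2}$ are at least $\delta$.

**Theorem 2.** *Assume A and B.*

*(a) Every Borel probability measure on $\overline\Omega$ is the weak limit of $u_\lambda^2\,dx/\int u_\lambda^2$, as $\lambda\to\infty$, for some solutions $u_\lambda$ of (1) bounded by $K_0$.*

*(b) There are $c,\delta_*>0$, depending only on $n$ and $f$, such that for $K\ge K_0$, $0<\delta\le\delta_*$ and all sufficiently large $\lambda$,*
$$c\,|\Omega|\lambda^{n/2}\le\log\mathcal N(\lambda;K,\delta)\le C(n,f,K,\delta)\,|\Omega|\lambda^{n/2}.$$

**Theorem 3.** *Assume A and B. There is $c>0$ such that, for all large $\mathcal E$, there are at least $e^{c\mathcal E}$ nondegenerate bound states with $J(u)\le\mathcal E$, no two of which are related by an isometry of $\mathbb R^n$.*

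## 3. The reduction method

Constants $c,C$ depend only on $n$ and $f$ unless stated otherwise.

### 3.1. The projected problem

A *configuration* is a set $X=\{x_1,\dots,x_k\}$ of signed points, called peaks, whose distances from each other and from $D^c$ are at least $\ell_0$. Fix a smooth radial cutoff $\zeta\ge0$, supported in the unit ball, with $\zeta(0)=1$. According to the sign of $x_i$, put

$$W_i=w_\pm(\cdot-x_i),\qquad Z_i=(\zeta\nabla w_\pm)(\cdot-x_i),\qquad A_i=A_\pm,\qquad W_X=\sum W_i .$$

For $v\in H^1_0(D)\cap L^\infty$ and $c=(c_i)\in(\mathbb R^n)^k$, the *defect* of $(v,c)$ is the pair $(r,b)$ given by
$$r=(1-\Delta)v-h(v)-\sum c_i\cdot Z_i\ \text{ in }D,\qquad b_i=\int vZ_i .$$

**Theorem 4.** *Fix $\delta_0$ small and then $\ell_0$ large. The following hold uniformly in $X$, $k$ and $D$.*

*(a) Exactly one pair $(u_X,c^X)$ has zero defect and $\|u_X-W_X\|_\infty\le\delta_0$. It satisfies $\|u_X-W_X\|_\infty+|c^X|_\infty\le\delta_0/2$.*

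*(b) If $\|v-W_X\|_\infty\le\delta_0$ and $(v,c)$ has defect $(r,b)$ with $r\in L^2\cap L^\infty$, then for $p=2,\infty$,*
$$\|u_X-v\|_p+|c^X-c|_p\le C(\|r\|_p+|b|_p).$$
*For $p=2$, this also bounds $\|u_X-v\|_{H^1}$.*

*(c) The function $u_X\in H^1\cap L^\infty$ and the energy $E_D(X)=J(u_X)$ are smooth in the points. Their derivatives of order $m$ are bounded by $C_mk^{C_m}$. If $D=\mathbb R^n$, then*
$$|u_X|+|\nabla u_X|\le C\sum_ie^{-0.95|x-x_i|}. \tag{4}$$

*(d) We have $|\nabla E_D(X)|\le Ck|c^X|_\infty$. If $X$ is critical for $E_D$, then $u_X$ solves (2). If also $D=\mathbb R^n$ and the kernel of the Hessian consists of infinitesimal rigid motions, then $u_X$ is nondegenerate.*

*Proof.* We first solve the linear problem
$$(1-\Delta-V)\phi=r+\sum c_i\cdot Z_i,\qquad\int\phi Z_i=b_i, \tag{5}$$
where $\|V-h'(W_X)\|_\infty\le C\delta_0$.

Take one peak in $\mathbb R^n$ and $V=h'(w_\pm)$. After convolution with $G$, the problem is a compact perturbation of the identity on $L^p\times\mathbb R^n$, for $p=2,\infty$. A homogeneous solution decays exponentially. Testing it with $\nabla w_\pm$ gives $c=0$, and Assumption B then gives $\phi=0$. So the one-peak problem is boundedly invertible.

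In general, choose smooth cutoffs with $\chi_0^2+\sum_{i\ge1}\chi_i^2=1$, whose first and second derivatives are $O(1/\ell_0)$. We require $\chi_i=1$ on $B(x_i,\ell_0/8)$ and $\chi_i=0$ outside $B(x_i,\ell_0/4)$. Let $\phi_i$ solve the one-peak problem with data $(\chi_ir,b_i)$. Let $\phi_0=(1-\Delta)_D^{-1}(\chi_0r)$, using the Dirichlet inverse.

Then $\sum_{i\ge0}\chi_i\phi_i$ satisfies the constraints exactly. By interior gradient estimates, it satisfies the equation with an $L^p$ error at most $C(\delta_0+1/\ell_0)(\|r\|_p+|b|_p)$. A Neumann series solves (5), with bounds for both values of $p$. Since (5) is symmetric, solvability for all data implies uniqueness in $H^1_0(D)$.

The function $v_0=(1-\Delta)_D^{-1}\sum h(W_i)$ is uniformly $o(1)$-close to $W_X$ as $\ell_0\to\infty$, and $(v_0,0)$ has uniformly $o(1)$ defect. The Newton iteration with its derivative frozen at $v_0$ preserves a small $L^\infty$ ball and contracts in $L^2$. This gives existence in (a). Subtracting two equations gives (5) with $V=\int_0^1h'(v+t(u_X-v))\,dt$, which proves (b) and uniqueness.

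The implicit function theorem gives smoothness. Each derivative of $(u_X,c^X)$ solves (5) with data formed from lower derivatives, so the bounds in (c) follow by induction. Outside balls of fixed radius about the peaks, $|h(u_X)|\le0.05|u_X|$. The maximum principle and gradient estimates give (4).

Finally, let $\dot u$ be the derivative of $u_X$ when the points move with velocities $v_i$. Differentiating the constraints gives
$$\int\dot uZ_i=\int u_X\,(v_i\cdot\nabla)Z_i=:M_iv_i .$$
The matrix $M_i$ is close to $-\int\zeta\,\nabla w_\pm\otimes\nabla w_\pm$, so it is invertible. Since $dE_D(v)=\sum c^X_i\cdot M_iv_i$, critical points have $c^X=0$.

At a critical point, let $\phi$ lie in the kernel of the linearized equation. Choose $v$ with $M_iv_i=\int\phi Z_i$. Uniqueness in (5) gives $\dot u=\phi$ and $\dot c=0$. Thus $v$ is in the kernel of the Hessian, which proves (d). ∎

We also take $\delta_0<\frac14\min|w_\pm(0)|$. When $D=\mathbb R^n$ we write $E=E_D$. This function is invariant under isometries. By (a) and (4), in that case

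$$ck\le\int u_X^2\le\|u_X\|_{H^1}^2\le Ck. \tag{6}$$

### 3.2. Interaction estimates

Let $D=\mathbb R^n$, and write $O^*(a)$ for a quantity bounded by $Ck^Ca$, where $k$ is the total number of peaks. Define
$$\mathcal R(X)=E(X)-\sum_iJ(W_i)+\sum_{i<j}A_iA_jG(|x_i-x_j|).$$
The remainder $\mathcal R$ will be much larger than the weakest interactions in our construction. We therefore estimate its increments.

**Theorem 5.** *(a) If $\operatorname{dist}(X,Y)\ge L\ge\ell_0$, then each of*
$$\|u_{X\cup Y}-u_X-u_Y\|_{H^1\cap L^\infty},\qquad|c^{X\cup Y}-(c^X,c^Y)|,\qquad\mathcal R(X\cup Y)-\mathcal R(X)-\mathcal R(Y)$$
*is $O^*(e^{-0.9L})$.*

*(b) If the points of the configuration $X\cup\{y\}$ in $B(y,3L)$ are at mutual distances at least $L\ge\ell_0$, then*
$$\mathcal R(X\cup\{y\})-\mathcal R(X)=O^*(e^{-1.3L}).$$

*Proof.* (a) We have $|h(s+t)-h(s)-h(t)|\le C|st|$ for bounded $s,t$. By (4), the pair $(u_X+u_Y,(c^X,c^Y))$ has defect $O^*(e^{-0.9L})$ in both norms. Theorem 4(b) gives the first two estimates. The cross terms in $J(u_X+u_Y)$ have the same size, which gives the third.

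(b) Let $N=X\cap B(y,2L)$. Each point of $N\cup\{y\}$ is at distance at least $L$ from all other points, and a single peak has multiplier zero. Splitting off such points by (a) gives

$$
u_X=u_{X\setminus N}+\sum_{i\in N}W_i+O^*(e^{-0.9L}),\qquad c_i^{X\cup\{y\}}=O^*(e^{-0.9L})\quad(i\in N\cup\{y\}). \tag{7}
$$

Put $v=u_X+W_y$. The numbers $b_i=\int vZ_i$ are $O^*(e^{-0.9L})$ on $N\cup\{y\}$ and $O(e^{-1.8L})$ at the other peaks. Expanding at $u_{X\cup\{y\}}$, we obtain
$$J(v)-E(X\cup\{y\})=\sum c_i^{X\cup\{y\}}\cdot b_i+O(\|v-u_{X\cup\{y\}}\|_{H^1}^2)=O^*(e^{-1.8L}).$$

Next, $\langle u_X,W_y\rangle_{H^1}=\int h(W_y)u_X$, and
$$H(s+t)-H(s)-H(t)-h(s)t-h(t)s=O(s^2t^2).$$
Hence
$$J(v)=E(X)+J(W_y)-\int h(u_X)W_y+O^*(e^{-1.8L}).$$

Insert (7) into the integral. Since $|h'(s)|\le C|s|$, the error term in (7) contributes $O^*(e^{-1.8L})$. The term $u_{X\setminus N}$ contributes the same order, by (4). Replacing $h(\sum_NW_i)$ by $\sum_Nh(W_i)$ costs at most $C\sum_{i\ne j}\int|W_iW_jW_y|$. This is $O^*(e^{-1.35L})$, because the distances from any point to the vertices of a triangle add up to at least half its perimeter. Now apply (3). ∎

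### 3.3. Chains and frames

A *chain* from $p$ to $p'$ consists of the points
$$x_i=p+\tfrac iM(p'-p)+y_i,\qquad0\le i\le M,\qquad y_0=y_M=0,$$
where $M$ is even and both ends are positive. In a *cable* all signs are positive, and we set $\kappa=-A_+^2$. In a *strut* the signs alternate, and we set $\kappa=\mu A_+^2$. Consecutive points form a *bond*. The *bond energy* is $\kappa\sum G(|x_i-x_{i-1}|)$.

Let $\ell=|p'-p|$, $\nu=(p'-p)/\ell$ and $s=\ell/M$. For any end points, $y=0$ is critical in $y$. The Hessian in $y$ is the discrete Dirichlet Laplacian tensored with the Hessian of $\kappa G(|\cdot|)$. Its inverse is at most $(Ms)^Ce^{s}$.

At $y=0$, the chain acts as a spring with energy $\kappa MG(\ell/M)$ and *thrust* $\omega=-\kappa G'(s)$. Its second variation under a relative displacement $v$ of the ends is

$$
\frac\omega\ell\big[\Gamma(s)(\nu\cdot v)^2-|v|^2\big],\qquad\Gamma(s)=1-\frac{sG''(s)}{G'(s)}=s+\frac{n+1}2+O(1/s). \tag{8}
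$$

Put $\tau_L=A_+^2|G'(L)|$. A thrust $\omega^\circ\tau_L$, where $\omega^\circ$ is fixed and has the sign of $\kappa$, corresponds to the spacing
$$s^\circ=L+\log|\kappa/(A_+^2\omega^\circ)|+O(1/L). \tag{9}$$
To *tune* a chain to this thrust, we take $M$ to be an even integer nearest to $\ell/s^\circ$. The error in the spacing and the relative error in the thrust are then $O(L^2/\ell)$.

We now define a model network. Fix a large multiple $P$ of $4$ and let $\varepsilon=2\sin(\pi/P)$. In each coordinate 2-plane, inscribe in the unit circle the regular $P$-gon $\Pi$ that has vertices on the axes. We call the points $\pm e_i$ *poles*. For a vertex $p$, put $\omega_p=\varepsilon\,\#\{\Pi\ni p\}$. The nodes of the network are the points $p$ and $p/2$. Its edges are:

- the sides of each $\Pi$, which are cables with thrust $-1$;
- the sides of each $\Pi/2$, which are struts with thrust $1$;
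- the spokes $[p/2,p]$, which are struts with thrust $\omega_p$.

The thrusts balance at every node, because
$$\varepsilon^{-1}\sum_{p'\sim p}(p-p')=\omega_p\,p. \tag{10}$$
We take $P\ge40$ so large that every $\omega_p<\mu^2$. All angles between incident edges exceed $85^\circ$.

Dilate this network by $g=L^6$. Replace each edge by a chain tuned to $\tau_L$ times its model thrust, making the same choices for congruent edges. Restrict node displacements to the *slice* orthogonal to the infinitesimal rigid motions.

**Theorem 6.** *For large $L$, the bond energy has a critical point whose nodes are within $O(L^2)$ of the dilated model. It is invariant under signed permutations of the coordinates. Let $\xi$ consist of the displacement from this point within the slice, together with the variables $y$ of all chains. Then the bond energy $\mathcal F(\xi)$ satisfies*
$$\mathcal F'(0)=0,\qquad\|\mathcal F''(0)^{-1}\|\le L^Ce^{L},\qquad\|\mathcal F\|_{C^3(|\xi|\le1)}\le L^Ce^{-L}.$$

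We call this configuration the *frame* with parameter $L$.

*Proof.* For a displacement $v$ of the model nodes, let $v_e$ be its difference along the edge $e$, and let $t_e=\nu_e\cdot v_e/\ell_e$ be the strain. Set $y=0$, measure lengths in units of $g$, and measure energy in units of $g\tau_L$.

At the model, the gradient is $O(L^{-4})$. By (8) and (9), the Hessian is $LQ_0+Q_1+O(1/L)$, where
$$Q_0=\sum\omega_e\ell_et_e^2,\qquad Q_1=\sum\omega_e\ell_e\theta_et_e^2-\Sigma,\qquad\Sigma=\sum\frac{\omega_e}{\ell_e}|v_e|^2,$$
and $\theta_e=\log|\kappa_e/(A_+^2\omega_e)|+\frac{n+1}2$. By balance, all affine fields lie in the kernel of $\Sigma$.

*Step 1: the kernel of $Q_0$.* A field lies in $\ker Q_0$ exactly when the thrusts $\omega_et_e$ are balanced. Tangential balance makes $t_e$ constant along each outer and each inner polygon. Radial balance away from the poles shows that $\Pi$ and $\Pi/2$ have the same constant $t_\Pi$. The strain of the spoke at $p$ is then the mean $\langle t\rangle_p$ of $t_\Pi$ over $\Pi\ni p$. Therefore
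$$0=Q_0(v)=\tfrac12\sum_p\omega_p\big(\langle t\rangle_p^2-\langle t^2\rangle_p\big).$$
It follows that all $t_\Pi$ are equal. Thus $\ker Q_0$ is spanned by the dilation field $\mathrm{id}$ and the *flexes*, meaning the fields with all $t_e=0$.

*Step 2: the dilation.* The field $\mathrm{id}$ is $Q_1$-orthogonal to the flexes. The outer edges have total length $\sum\omega_p$, so
$$Q_1(\mathrm{id})=\tfrac12\sum_p\omega_p\log(\mu^2/\omega_p)>0.$$

*Step 3: the flexes.* On flexes, $Q_1=-\Sigma$. Write $v(rp)=a_p+rz_p$ for $r\in\{\frac12,1\}$. Then $v$ is a flex exactly when $a$ and $z$ have zero strain on every polygon side and $z_p\perp p$. These conditions do not couple $a$ and $z$. With $\mathcal D(a)=\varepsilon^{-1}\sum_{pp'}|a_p-a_{p'}|^2$, a direct expansion gives
$$\Sigma(v)=\mathcal D(a)-\tfrac12\mathcal T(z),\qquad\mathcal T(z)=\mathcal D(z)-\sum\omega_p|z_p|^2 .$$
The form $\mathcal D$ is positive modulo constants.

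The component of $z$ tangent to the circle through $\Pi$ is constant along $\Pi$. Hence there is a skew matrix $S$ such that $z_p-Sp$ is normal to the plane of every polygon through $p$. In particular, this field vanishes at the poles. By (10), the field $Sp$ lies in the kernel of $\mathcal T$. On a quarter of a polygon, the first discrete Dirichlet eigenvalue is $4\sin^2(2\pi/P)>\varepsilon^2$. So $\mathcal T(z)>0$ unless $z_p=Sp$.

Thus $Q_1$ is nondegenerate on $\ker Q_0$ modulo rigid motions. Taking a Schur complement shows that $LQ_0+Q_1$ has a uniformly bounded inverse on the slice. Third derivatives of the normalized energy are $O(L^2)$ within distance $1/L$ of the model. The inverse function theorem gives a locally unique critical point at distance $O(L^{-4})$. Uniqueness gives its symmetry. Restoring the units and the variables $y$ proves the bounds. ∎

### 3.4. Links

Let $R/2\le R'\le R$ and $R^{1/2}\le\Lambda_0\le R^{n+1}$. Put $L=\log^2R$ and $L'=\log^2R'$, so that every fixed power of $R$ is $e^{o(L)}$. Center the frame with parameter $L$ at $0$, and the frame with parameter $L'$ at $\Lambda e_1$.

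A *link* joins the two facing outer poles by a strut. It also joins the $m=2(n-1)$ outer neighbors of one pole to the corresponding neighbors of the other by cables. With $\tau=\tau_{1.1L}$, tune the strut to $m\tau$ and the cables to $-\tau$, at $\Lambda=\Lambda_0$.

We allow the second frame to be placed by $x\mapsto\Lambda e_1+t+e^Sx$, with $S$ skew. Let $\eta$ consist of $t$, $S$ and the variables $y$ of the link. Its bond energy is $\mathcal L(\eta,\xi,\xi')$, where $\xi,\xi'$ are the variables of the two frames.

**Theorem 7.** *For large $R$, there is $\Lambda=\Lambda_0+O(L^2)$ such that*
$$\partial_\eta\mathcal L(0)=0,\qquad\|(\partial_\eta^2\mathcal L(0))^{-1}\|\le R^Ce^{1.1L}.$$
*Where all variables are at most $1/R$, we have $\|\mathcal L\|_{C^3}\le R^Ce^{-1.1L}$.*

*Proof.* All bonds have length $1.1L+O(1)$, which gives the last bound. The variables $y$ decouple as before, so only $(t,S)$ remains.

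The link is invariant under $x_i\mapsto-x_i$ for each $i\ge2$. Hence only the $t_1$-component of the gradient can be nonzero. The Hessian splits into blocks for $t_1$, for $(t_i,S_{i1})$ and for $S_{ij}$, where $i,j\ge2$.

*Axial motion.* At $\Lambda_0$, the first derivative is $O(\tau L^2/\Lambda_0)$. For $|\Lambda-\Lambda_0|\le L^3$, formulas (8) and (9) give the second derivative
$$\frac{m\tau}{\Lambda}\Big(\log\frac\mu m+o(1)\Big).$$
Since $\mu/m\le\frac12$, there is a nondegenerate critical value $\Lambda=\Lambda_0+O(L^2)$. We fix it. The axial thrusts now cancel exactly, and the strut has thrust $\omega_0=(1+o(1))m\tau$.

*Twisting.* Let $r,r'\asymp g$ be the distances of the cable ends from the axis. Rotation by $\phi$ in the $(i,j)$-plane adds $2rr'(1-\cos\phi)$ to the squared lengths of four cables and changes no other length. The second derivative is $(4+o(1))\tau rr'/\Lambda$.

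*Bending.* Let $b,b'\asymp g$ be the axial offsets between the pole and its neighbors in the two frames. Take $t=\Lambda\psi e_i$, $Se_1=\phi e_i$ and $Se_i=-\phi e_1$. Let $p_e$ be the attachment points on the second frame, relative to its center, and put $v_e=t+Sp_e$. The second variation is
$$\sum_e\frac{\omega_e}{\ell_e}\big[\Gamma(s_e)(\nu_e\cdot v_e)^2-|v_e|^2\big]-\sum_e\omega_e\,\nu_e\cdot S^2p_e .$$

We compute it up to errors $O(\tau Lg^2/\Lambda)(\psi^2+\phi^2)$. The terms containing $\Gamma$ are errors, since $\nu_e\cdot v_e=O(g)(|\psi|+|\phi|)$. By axial balance, the terms containing $|v_e|^2$ give $-\omega_0[(b+b')\psi^2-2b'\psi\phi]$. The last sum gives $-\omega_0b'\phi^2$. The total is
$$-\omega_0\big[b\psi^2+b'(\psi-\phi)^2\big].$$
This form is definite, and it dominates the errors because $Lg/\Lambda\to0$. ∎

## 4. The multilevel construction

### 4.1. Bound states along trees

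Let $T\subset\mathbb R^n$ be a finite rooted tree whose edges are segments parallel to the axes. Its *cells* are its vertices and closed edges. Let $T_\alpha$ be the subtree rooted at a vertex $\alpha$. We call $T$ *admissible* if its vertices carry scales $R_\alpha\ge R_0$ such that:

- **(T1)** $R_\alpha/2\le R_\beta\le R_\alpha$ for each child $\beta$ of $\alpha$;
- **(T2)** $T_\alpha$ has total length at most $R_\alpha^{n+1}$ and at most $R_\alpha^{1/4}$ generations;
- **(T3)** two cells of $T_\alpha$ with no common vertex are at distance at least $R_\alpha^{1/2}$, unless both lie in the subtree of one child.

Put $L_\alpha=\log^2R_\alpha$. Starting from the root, replace each vertex $\alpha$ by the frame with parameter $L_\alpha$. Replace each edge by the link of Theorem 7, with $\Lambda_0$ equal to the length of the edge. Call the result $X^\circ(T)$. Deleting a leaf of $T$ removes peaks from $X^\circ(T)$ without moving the others.

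**Theorem 8.** *Fix $R_0$ sufficiently large. For every admissible $T$ there is a configuration $X(T)$ such that $U_T=u_{X(T)}$ is a nondegenerate bound state. Moreover:*

*(a) Each peak is within distance $1$ of its position in $X^\circ(T)$. It is within $R^{1/3}$ of its cell in $T$, where $R$ is the scale of the root.*

*(b) If $Y$ is the part of $X(T)$ belonging to a subtree $T_\alpha$, then $\big|\int u_Y^2-\int U_{T_\alpha}^2\big|\le1$.*

*Proof. Step 1: coordinates.* Let $\xi_\alpha$ be the variables of the frame at $\alpha$. Let $\eta_\alpha$ collect the variables of the links to its children, in the coordinate system of that frame. The variables $q=(\xi_\alpha,\eta_\alpha)_\alpha$, together with a rigid motion of the root, are local coordinates for all peak positions. We use maximum norms and work in the box
$$\mathcal U=\{q:\ |\xi_\alpha|,|\eta_\alpha|\le R_\alpha^{-n-3}\ \text{for all }\alpha\}.$$

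Let $X_\alpha(q)$ be the part of the configuration belonging to $T_\alpha$. It has at most $R_\alpha^C$ peaks. By invariance, $E_\alpha=E(X_\alpha(q))$ depends only on the variables of $T_\alpha$.

By (T2), the $i$-th ancestor of $\alpha$ has scale at least $\max(R_\alpha,i^4)$. The variables at a vertex $\gamma$ move any peak by at most $CR_\gamma^{-2}$. Summing over ancestors, no peak moves by more than $\frac12$ in $\mathcal U$. Each link differs in length from its edge by $O(L_\gamma^2)$. Thus, with the frame $\alpha$ centered at $\alpha$ in its standard orientation, every peak of $X_\alpha$ is within $R_\alpha^{1/3}$ of its cell.

*Step 2: the energy added at one vertex.* Call a peak of $X_\alpha$ *new* if it belongs to no child configuration $X_\beta$. We need three geometric facts.

1. Different child configurations are at distance at least $2L_\alpha$.
2. The peaks within $3L_\alpha$ of a new peak have mutual distances at least $0.99L_\alpha$.
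3. A new peak is at distance at least $1.25L_\alpha$ from every peak not bonded to it.

For cells without a common vertex, these follow from (T3). For the remaining cells, disjoint chains are at distance at least $cL_\alpha^6$. Chains with a common node meet at angles above $80^\circ$, and their bonds have length at least $0.99L_\alpha$ by (T1). Since $2(0.99)\sin40^\circ>1.25$, the three facts follow.

Unite the child configurations by Theorem 5(a). Then add the new peaks one at a time by Theorem 5(b). We obtain
$$E_\alpha=\sum_{\beta}E_\beta+\text{const}+\mathcal F_\alpha+\mathcal L_\alpha+r_\alpha,\qquad|r_\alpha|\le e^{-1.2L_\alpha}\ \text{ on }\mathcal U, \tag{11}$$
where $\mathcal L_\alpha$ is the bond energy of the links to the children.

By Theorem 4(c), derivatives of $r_\alpha$ of order $m$ are at most $R_\alpha^{C_m}$. We apply along lines the interpolation inequality
$$|\varphi^{(j)}(0)|\le C_m\epsilon^{-j}\Big(\sup_{[-\epsilon,\epsilon]}|\varphi|+\epsilon^m\sup_{[-\epsilon,\epsilon]}|\varphi^{(m)}|\Big),\qquad j=1,2. \tag{12}$$
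With $\epsilon=e^{-0.02L_\alpha}$ and $m=100$, it gives $\|r_\alpha\|_{C^2(\mathcal U/2)}\le e^{-1.15L_\alpha}$.

The variables at $\alpha$ occur only in $r_\alpha$ and in the remainders of its ancestors. The $C^2$ norms of these functions add up to at most
$$\sum_{i\ge0}\exp\big(-1.15\log^2\max(R_\alpha,i^4)\big)\le Ce^{-1.14L_\alpha}. \tag{13}$$

*Step 3: contraction.* Summing (11) gives
$$E=\text{const}+\sum_\alpha(\mathcal F_\alpha+\mathcal L_\alpha+r_\alpha).$$
Let $\mathbf H$ be block diagonal, with blocks $\mathcal F_\alpha''(0)$ and $\partial_\eta^2\mathcal L_\alpha(0)$. Define
$$\Phi(q)=q-\mathbf H^{-1}\nabla E(q),\qquad\|q\|_*=\max_\alpha\max\big(e^{0.04L_\alpha}|\xi_\alpha|,\ e^{0.02L_\alpha}|\eta_\alpha|\big).$$
The unit ball of this norm lies in $\mathcal U/2$. Theorems 6 and 7 and (13) bound the contributions to $\Phi(0)$, and to $\Phi'$ on this ball. In the table, an entry $a$ stands for the bound $R_\alpha^Ce^{aL_\alpha}$.

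| Component | Variation of its own Hessian | Coupling through links | Remainders |
|---|---|---|---|
| $\xi_\alpha$ | $-0.04$ | $1+0.04-1.1$ | $1+0.04-1.14$ |
| $\eta_\alpha$ | $-0.02$ | $0.02-0.04$ | $1.1+0.02-1.14$ |

Here we used $L_\alpha-L_\beta=O(\log R_\alpha)$ for children. Every entry is at most $-0.02$. For large $R_0$, therefore, $\|\Phi(0)\|_*\le\frac14$ and $\|\Phi'\|\le\frac14$, uniformly in $T$.

The fixed point $q^*$ is a nondegenerate critical point of $E$ in $q$. Invariance under rigid motions and Theorem 4(d) give the bound state. Step 1 gives (a).

*Step 4: subtrees.* On the variables of $T_\alpha$, the maps $\Phi$ for $T$ and for $T_\alpha$ differ only through the link to the parent and the remainders of the ancestors. By the same estimates, the difference has norm at most $e^{-0.01L_\alpha}$. So the two fixed points differ on $T_\alpha$ by at most $2e^{-0.01L_\alpha}$. Theorem 4(c) now gives (b). ∎

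From now on, $R_0$ is fixed.

### 4.2. Placement in a bounded domain

We use the following estimate of Bourgain and Kenig [12, Lemma 3.10]. Suppose that $\Delta U=VU$ in $\mathbb R^n$, with $|U|,|V|\le C_0$ and $|U(0)|\ge1/C_0$. Then, for $|x_0|=d\ge2$,
$$\sup_{B(x_0,1)}|U|\ge c\exp(-Cd^{4/3}\log d), \tag{14}$$
where $c,C$ depend only on $n$ and $C_0$.

**Theorem 9.** *Let $D=\sqrt\lambda\,\Omega$ with $\lambda\ge\lambda_0(\Omega,f)$. Let $T$ be admissible, with root scale at most $\lambda$ and $\operatorname{dist}(X(T),D^c)\ge\lambda^{2/5}$. Then there are a rigid motion $\Theta$ and a sign-changing solution $u$ of (2) such that*
$$\Theta X(T)\subset D,\qquad\|u-U_T\circ\Theta^{-1}\|_{L^2}\le1,\qquad|u|\le K_0(n,f).$$

*Proof.* Put $d=\lambda^{1/4}$. Let $\mathcal M$ be the compact set of rigid motions with $\operatorname{dist}(\Theta X(T),D^c)\ge d$. The number of peaks is at most $\lambda^C$, and every $L_\alpha\le\log^2\lambda$. Define
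$$\mathcal B(\Theta,q)=E_D(\Theta X(q))-E(X(q)).$$

Cut off the whole-space function $u_{\Theta X(q)}$ near $D^c$ and apply Theorem 4(b). By (4), this gives $|\mathcal B|\le e^{-d/2}$. Inequality (12), with $\epsilon=e^{-d/10}$ and $m=10$, bounds the first two $q$-derivatives of $\mathcal B$ by $e^{-d/4}$.

The contraction in Theorem 8 therefore persists. It gives a smooth function $q(\Theta)$ at which $\partial_qE_D=0$, with
$$|q(\Theta)-q^*|\le e^{C\log^2\lambda}\,|\partial_qE_D(\Theta X(q^*))|. \tag{15}$$
It remains to find an interior minimum on $\mathcal M$ of
$$\Psi(\Theta)=E_D(\Theta X(q(\Theta)))-J(U_T).$$

Let $U=U_T\circ\Theta^{-1}$, $v=(1-\Delta)_D^{-1}h(U)$ and $z=U-v$. Then $z=U$ outside $D$, and $(1-\Delta)z=0$ in $D$. Write $\|z\|$ for its norm in $H^1(\mathbb R^n)$. We claim that
$$\Psi(\Theta)=\big(\tfrac12+o(1)\big)\|z\|^2\quad\text{uniformly on }\mathcal M. \tag{16}$$

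Within distance $d/2$ of $D^c$, estimate (4) and the maximum principle give $|U|+|z|\le e^{-d/3}$. Elsewhere, the mean value formula for $1-\Delta$ gives $|z|\le e^{-d/3}\|z\|$. Since $J'(U)=0$ and $|h'(s)|\le C|s|$,
$$J(v)-J(U)=\tfrac12\|z\|^2+O\Big(\int(|U|+|z|)z^2\Big)=\big(\tfrac12+o(1)\big)\|z\|^2 .$$

The pair $(v,0)$ has defect $r=h(U)-h(v)$, $b_i=-\int zZ_i$. By the same pointwise bounds, its $L^2\times\ell^2$ norm is at most $e^{-d/4}\|z\|$. Theorem 4(b), (d) and an expansion at the solution of the projected problem give
$$E_D(\Theta X(q^*))=J(v)+O(e^{-d/2}\|z\|^2),\qquad|\partial_qE_D(\Theta X(q^*))|\le\lambda^Ce^{-d/4}\|z\|.$$
By (15), passing from $q^*$ to $q(\Theta)$ changes the energy by $o(\|z\|^2)$. This proves (16).

The function $z$ has the least norm among functions equal to $U$ outside $D$. Comparison with a cutoff of $U$ gives
$$\|z\|\le\exp\big(-\tfrac12\operatorname{dist}(\Theta X(T),D^c)\big).$$
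In particular, $\|z\|\le\exp(-\frac12\lambda^{2/5})$ at the identity.

Now suppose that the distance equals $d$. Since $\Omega$ is Lipschitz, $D^c$ contains a ball of radius $2$ centered within $2d$ of a peak. Estimate (14) and the local bound of the supremum by the $L^2$ norm give
$$\|z\|\ge\|U\|_{L^2(D^c)}\ge\exp(-C\lambda^{1/3}\log\lambda).$$

Since $\frac13<\frac25$, the minimum of $\Psi$ is attained where the distance exceeds $d$. There $E_D$ is critical in all peak positions, so Theorem 4(d) gives a solution. The stated properties follow from (15), the upper bound for $\|z\|$, and Theorem 4(a)–(c). ∎

### 4.3. Proofs of the main theorems

We use an $n$-dimensional version of the classical H-tree. Its gaps grow like the square root of the scale, which keeps the density of leaves positive. Put
$$R_j=2^jR_0,\qquad s_0=0,\qquad d_j=s_{j-1}+2R_j^{1/2},\qquad s_j=s_{j-1}+d_j .$$
Then $2^jR_0^{1/2}\le s_j\le5\cdot2^jR_0^{1/2}$ for $j\ge1$.

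Let $\mathcal H_0$ be a single vertex of scale $R_0$. Construct $\mathcal H_j$ as follows.

1. Join the root $0$ to $\pm d_je_1$.
2. For $i=2,\dots,n$, join each point just reached to its translates by $\pm d_je_i$.
3. Attach a copy of $\mathcal H_{j-1}$ at each of the $2^n$ final points. Give the other vertices scale $R_j$.

The tree $\mathcal H_j$ lies in $[-s_j,s_j]^n$ and has $2^{nj}$ leaves. Since $n\ge2$, its total length is at most $C_n2^{nj}R_0^{1/2}$. Thus (T1) and (T2) hold.

To check (T3), suppose that $\alpha$ branches in direction $e_i$. Its child subtrees lie on opposite sides of the hyperplane through $\alpha$ orthogonal to $e_i$, at distance at least $2R_\alpha^{1/2}$ from it. The edge entering $\alpha$ lies in this hyperplane. Applying these two facts at a vertex and at its children proves (T3).

The leaves form $N=2^{nj-1}$ sibling pairs. For $\sigma\in\{0,1\}^N$, delete one leaf from each pair as specified by $\sigma$. The resulting tree $\mathcal H_j^\sigma$ is admissible. Summing over levels shows that its configuration has between $N$ and $CN$ peaks.

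We record a **separation property**. If two words differ in a digit, one configuration has a peak in a leaf frame that is missing from the other. By Theorem 8(a), the other configuration has no peak within $0.9\log^2R_0$ of it. The two bound states therefore differ by at least $c$ on a ball of fixed radius. Different digits give disjoint balls. This remains true if one configuration is moved by an isometry that displaces its peaks by at most $1$.

*Proof of Theorem 3.* By (6), the $2^N$ nondegenerate bound states $U_{\mathcal H_j^\sigma}$ have energy at most $CN$. An isometry relating two of them moves the origin by at most $C2^j$. Divide these isometries into $2^{Cj}$ classes, so that members of one class differ by at most $1$ on a ball of radius $C2^j$. By the separation property, the members of one class can carry a given bound state to at most one state in the family. Hence there are at least $2^{N-Cj}$ congruence classes. Take the largest $j$ with $CN\le\mathcal E$. ∎

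*Proof of Theorem 1. Step 1: blocks of equal mass.* Let $\ell=\sqrt\lambda/\log\lambda$, and take the largest $j$ with $s_j\le\ell/4$. Then $R_j\asymp\ell$ and $N\asymp\ell^n$.

By (6), the masses $\int U_{\mathcal H_j^\sigma}^2$ lie in $[cN,CN]$. So there are a number $\mathfrak m\asymp\ell^n$ and a set $\mathcal W$ of at least $2^N/(CN)$ words whose masses are within $1$ of $\mathfrak m$. Choose $\rho_0=\rho_0(n,f)>0$ so that $\mathfrak m\ge\rho_0\ell^n$ always holds.

*Step 2: choice of cubes.* Fix $x_0\in\Omega$. Consider the closed cubes of the grid $\ell\mathbb Z^n$ at distance at least $\ell$ from $D^c$. Let $\mathcal Q$ be their face-connected component containing $\sqrt\lambda x_0$. After rescaling, these cubes eventually cover each compact subset of $\Omega$.

Group the grid into larger cubes $B$ of side $\lfloor\sqrt{\log\lambda}\rfloor\ell$. In each $B$ consisting entirely of cubes of $\mathcal Q$, select
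$$\Big\lfloor\mathfrak m^{-1}\int_B\rho(x/\sqrt\lambda)\,dx\Big\rfloor$$
small cubes. This is possible because $\rho\le\rho_0$. Let $\mathcal Q'$ be the selected family, with centers $x_Q$. Then
$$\lambda^{-n/2}\,\mathfrak m\sum_{Q\in\mathcal Q'}\delta_{x_Q/\sqrt\lambda}\rightharpoonup\rho\,dx. \tag{17}$$
In particular, $N_*=N\,\#\mathcal Q'$ is comparable to $\lambda^{n/2}\int\rho$.

*Step 3: the tree.* Restrict the lattice graph $\frac\ell2\mathbb Z^n$ to the boundaries of all cubes in $\mathcal Q$. This graph is connected. Choose a rooted spanning tree of it, and give its vertices scale $R_j$.

For each $Q\in\mathcal Q'$, join $x_Q$ to the center of a face by an edge parallel to $e_n$. At $x_Q$ attach a copy of $\mathcal H_j^{\sigma_Q}$, with any $\sigma_Q\in\mathcal W$.

The resulting tree $T$ is admissible for large $\lambda$. Indeed, only $O(\log^n\lambda)$ vertices were added to the copies, which gives (T2). Each copy is at distance at least $\ell/4$ from $\partial Q$, and its entering edge lies in the hyperplane used above, which gives (T3).

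Let $Y_Q$ be the part of $X(T)$ belonging to the copy in $Q$. The remaining peaks number $O(\ell\log^n\lambda)=o(\lambda^{n/2})$. Each of them is at distance at least $0.99\log^2R_j$ from every other peak. Splitting them off by Theorem 5(a), and then separating the sets $Y_Q$, gives
$$\Big\|U_T-\sum_{Q\in\mathcal Q'}u_{Y_Q}\Big\|_{L^2}^2=o(\lambda^{n/2}).$$
By (4), $u_{Y_Q}$ is exponentially small outside $Q$. By Theorem 8(b), its mass is within $2$ of $\mathfrak m$. Hence (17) implies, uniformly in the chosen words,
$$U_T(\sqrt\lambda\,x)^2\,dx\rightharpoonup\rho\,dx. \tag{18}$$

*Step 4: selection of solutions.* We have $2^{(1-o(1))N_*}$ trees, indexed by binary words of length $N_*$. Theorem 9 gives a solution and a rigid motion for each tree. At the cost of a factor $\lambda^C$, keep a subfamily whose motions differ by at most $1$ on $D$.

A Hamming ball of radius $N_*/10$ contains at most $2^{N_*/2}$ words. Greedy selection therefore leaves at least $2^{N_*/4}$ words, any two of which differ in at least $N_*/10$ digits. By the separation property, the corresponding solutions have mutual squared $L^2(D)$ distances at least $cN_*$. After rescaling, this gives both inequalities of the theorem.

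*Step 5: removing the rigid motion.* Let $\Theta$ be one of the retained motions, and put $\Theta_\lambda(x)=\lambda^{-1/2}\Theta(\sqrt\lambda x)$. The rescaled peaks become dense in $\overline\Omega$, because the spanning tree visits every cube of $\mathcal Q$. The map $\Theta_\lambda$ sends them into $\Omega$.

Thus every limit point of $\Theta_\lambda$ maps $\overline\Omega$ into itself. An isometry of a compact set into itself is onto, and $\Omega$ is the interior of $\overline\Omega$. So there are isometries $S_\lambda$ preserving $\Omega$ with $S_\lambda-\Theta_\lambda\to0$ uniformly on $\Omega$.

Let $\mathcal S_\lambda$ consist of the functions $u(\sqrt\lambda S_\lambda x)$ for the selected solutions $u$. They solve (1), are classical by elliptic regularity, and have the same mutual distances. By (18), their squares converge to $\rho$ against continuous test functions. The uniform bound $K_0$ gives weak-$*$ convergence. ∎

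*Proof of Theorem 2.* (a) The measures $\rho\,dx/\int\rho$ with $0\le\rho\le\rho_0$ are weakly dense among the probability measures on $\overline\Omega$. This topology is metrizable, so Theorem 1 and a diagonal argument give the claim.

(b) The lower bound is Theorem 1 with $\rho\equiv\rho_0$. The upper bound is a standard entropy estimate. A solution bounded by $K$ satisfies
$$\int|\nabla u|^2=\lambda\int uf(u)\le C_K\lambda|\Omega|.$$
It is therefore within root mean square distance $\delta/4$ of its projection onto the Dirichlet eigenfunctions with eigenvalue at most $t=16C_K\lambda/\delta^2$. By the Li–Yau inequality [13], their number $M$ is at most $C_n|\Omega|t^{n/2}$. The projections of $\delta$-separated solutions are $\delta/2$-separated in a ball of radius $K$. Comparing volumes gives $\mathcal N\le(1+4K/\delta)^M$. ∎

## 5. Examples

**Example 1.** For $f(u)=u^3-u$ and $n=2,3$, Assumption B is classical [14, 15]. Theorems 1–3 therefore apply to the standing waves of the focusing cubic Schrödinger equation.

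**Example 2.** Let $f(u)=-u+u^3-\gamma u^5$, with $0<\gamma<3/16$. Assumption B holds in every dimension $n\ge2$, by rescaling [16, Theorem 2]. The maximum principle bounds all solutions of (1) by the largest zero of $f$. For large $K$, Theorem 2(b) thus describes the entire solution set.

**Example 3.** The restriction $n\ge2$ is necessary. For $f(u)=u^3-u$ on $(0,1)$, conservation of energy makes $u^2$ symmetric about $1/2$ for every solution. No asymmetric density can be a limit.

Assumption B is also typical among polynomials that admit ground states of both signs.

**Theorem 10.** *Let $p\ge3$ be odd and $f(s)=-s+a_2s^2+\dots+a_ps^p$. Consider the coefficient vectors for which $\int_0^sf$ is positive somewhere on each half-line, and either $a_p<0$ or $(n-2)p<n+2$. Assumption B holds for almost every such vector.*

*Proof.* It suffices to treat $w_+$. Under these conditions, [17, 18] give a positive, radial, decreasing, exponentially decaying solution $w$. Up to dilation, it minimizes the Dirichlet integral under one integral constraint. The modification of $f$ used there does not affect compactly supported small variations of $w$. Hence $-\Delta-f'(w)$ has at most one negative eigenvalue.

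Since $w'$ has one sign, it is the ground state in the sector of spherical harmonics of degree one. The higher sectors are strictly positive. So only a radial kernel must be excluded.

Such a kernel is spanned by one function $v$, which changes sign at most once by Sturm's theorem. If $v$ has one sign, then $\int w^2v\ne0$. If it changes sign at $r_0$, then $\int w^2(w-w(r_0))v\ne0$.

Consider the map $(w,a)\mapsto w-G*h_a(w)$, where $w$ ranges over continuous radial functions vanishing at infinity. Its derivative in $w$ is Fredholm of index zero. By the preceding paragraph, variations of $a_2,a_3$ cover its cokernel. So the map is a submersion at each of these ground states. Apply Sard's theorem to the projection from its manifold of regular zeros to the coefficients. For almost every $a$, the radial kernel is trivial. ∎

## 6. Conclusion

Under Assumptions A and B, and in every dimension $n\ge2$, the shape of a bounded Lipschitz domain places no restriction on the normalized limiting distribution of solutions. Every sufficiently small nonzero density is attained by exponentially many well-separated solutions.

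This gives a quantitative answer to the questions of [1] for this class of equations. Any method that lists all solutions bounded by $K_0$, to a fixed small root mean square accuracy, must output at least $\exp(c|\Omega|\lambda^{n/2})$ functions. The order of the exponent is sharp.

The construction needs $f'(0)<0$ and peaks of both signs, so it does not cover $f(u)=u^3$ or $f(u)=u-u^3$. We have not determined the largest possible $\rho_0$, or whether $\lambda^{-n/2}\log\mathcal N$ has a limit.
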